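# Meta Flow Map steering is first order in both steps and samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta Flow Maps (MFMs) steer a generative model towards a reward-tilted distribution by estimating the optimal drift from $N$ posterior samples at each of $K$ Euler–Maruyama steps. Potaptchik et al. (2026) bound the error of this sampler by $C(K^{-1/2}+N^{-1})$ in $W_2$ and by $C(K^{-1}+N^{-1})$ in KL divergence, with $C$ exponential in the dimension $d$. We prove that the same sampler satisfies $W_2\lesssim \sqrt d/K+\rho/N$ and $\mathrm{KL}\lesssim d/K^2+\rho^2/N^2$ for targets with second moment $O(d)$, where $\rho$ is the normalised second moment of the reward weights. The bounds contain no logarithms, assume no higher derivatives of the drift, and are optimal in $K$, $N$ and $d$. For the gradient-free sampler we remove all smoothness assumptions. For any target with finite second moment and any measurable reward of range $\log M$, Monte Carlo estimation costs at most a universal constant times $M^2/N^2$ in forward KL. This is optimal as well.

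## 1 Introduction

Reward alignment asks for samples from
$$p_{\rm reward}(dx)\propto e^{r(x)}p_1(dx),$$
where $p_1$ is the output law of a generative model and $r$ is a reward. The exact steering drift involves an expectation over the clean data given the current noisy state. MFMs (Potaptchik et al., 2026) sample this posterior in one network evaluation, so the drift can be estimated afresh at every step. A run with $K$ steps and $N$ samples per step costs of order $KN$ evaluations.

Proposition 5.1 of Potaptchik et al. (2026) states that the output law $\hat p_1$ satisfies
$$W_2(\hat p_1,p_{\rm reward})\le C\Big(\frac1{\sqrt K}+\frac1N\Big),\qquad \mathrm{KL}(\hat p_1\|p_{\rm reward})\le C\Big(\frac1K+\frac1N\Big).\tag{1}$$
These bounds charge the sampler for errors that mostly cancel. The discretisation error of a step is centred to leading order. The fluctuation of the estimator is centred too, and the injected Gaussian noise nearly hides it. Accounting for both effects doubles three of the four exponents in (1).

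> **Core Contributions:**
> - We prove **first-order rates** in $W_2$ and $\sqrt{\mathrm{KL}}$ for gradient-based steering (Theorem 3.1). The cost of reaching $\mathrm{KL}\le\varepsilon^2$ falls from order $\varepsilon^{-4}$ to order $\varepsilon^{-2}$.
> - We prove a **dimension-free Monte Carlo bound** for gradient-free steering, with no smoothness of the data, the reward or the flow map (Theorem 3.2).
> - We give **matching lower bounds** for Theorem 3.1 and for the Monte Carlo term of Theorem 3.2 (Theorem 3.3).

## 2 Reward Alignment with Meta Flow Maps

### 2.1 Steered Dynamics

Let $I_t=\alpha_tI_0+\beta_tI_1$, with independent $I_0\sim p_0=\mathcal N(0,I)$ and $I_1\sim p_1$, where $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. Write $p_t$ for the law of $I_t$, and set
$$V_t(x)=\log\mathbb E[e^{r(I_1)}\mid I_t=x],\qquad \sigma_t^2=2\Big(\frac{\dot\beta_t}{\beta_t}\alpha_t^2-\dot\alpha_t\alpha_t\Big).$$
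Throughout, $Z\sim p_{\rm reward}$ and $\xi\sim p_0$ are independent, and
$$\bar d:=d+\mathbb E|Z|^2<\infty .$$
The law of $\alpha_t\xi+\beta_tZ$ is $p_t^\star\propto p_te^{V_t}$. These are the marginals of the steered SDE
$$dX_t^\star=b_t^\star(X_t^\star)\,dt+\sigma_t\,dB_t,\qquad b_t^\star(x)=\frac{\dot\beta_t}{\beta_t}x+\sigma_t^2\big(\nabla\log p_t(x)+\nabla V_t(x)\big).\tag{2}$$
The pretrained model supplies every term except $\nabla V_t$.

### 2.2 Estimators of $\nabla V_t$

An MFM provides a map $f$ such that, for $\epsilon\sim p_0$, the variable $f(\epsilon,t,x)$ has the law of $I_1$ given $I_t=x$. As in (1), we take the MFM to be exact. Draw i.i.d. $\epsilon_1,\dots,\epsilon_N$, and put $z_i=f(\epsilon_i,t,x)$ and $w_i=e^{r(z_i)}$. The gradient-based and gradient-free estimators of Potaptchik et al. (2026) are
$$\textbf{MFM-G:}\quad\widehat{\nabla V_t}(x)=\frac{\sum_iw_i\nabla_x\, r(f(\epsilon_i,t,x))}{\sum_iw_i},$$
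$$\textbf{MFM-GF:}\quad\widehat{\nabla V_t}(x)=\frac{\beta_t}{\alpha_t^2}\big(\hat m-\mathbb E[I_1\mid I_t=x]\big),\qquad \hat m=\frac{\sum_iw_iz_i}{\sum_iw_i}.$$
On a grid with steps $h_k=t_{k+1}-t_k$, their SDE sampler is
$$\hat X_{k+1}=\hat X_k+h_k\big[b^\star_{t_k}(\hat X_k)+\sigma_{t_k}^2e_k\big]+\sqrt{h_k}\,\sigma_{t_k}\zeta_k.\tag{3}$$
Here the $\zeta_k$ are i.i.d. standard Gaussian, and $e_k=\widehat{\nabla V_{t_k}}(\hat X_k)-\nabla V_{t_k}(\hat X_k)$ uses a fresh batch. We write $\hat p_{t_k}$ for the law of $\hat X_k$.

### 2.3 Limitations of the Existing Guarantee

The formal version of (1), their Proposition C.2, concerns MFM-G and has four conditions:

1. $r\in C^1$, with $r$ and $\nabla r$ bounded.
2. $f$ is $C^1$ in $x$, with $\nabla_xf$ bounded.
3. $b^\star$ is Lipschitz in space and $1/2$-Hölder in time.
4. $\sigma_t$ is bounded above and away from zero on $[0,1]$.

The last condition cannot hold near $t=0$. Indeed $\sigma_t^2=2\alpha_t^2\frac d{dt}\log(\beta_t/\alpha_t)$ and $\beta_0=0$, so $\sigma_t^2$ is not integrable there. For the usual schedules $\sigma_t^2\sim2/t$ and $b_t^\star(x)\approx-x/t$, and the step at $t=0$ is undefined. We therefore start (3) from $p_0$ at the first positive grid point, and keep the singularity in the analysis.

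## 3 Convergence Guarantees

### 3.1 Gradient-Based Steering

We make three assumptions.

- **(A1) Schedule.** $\beta$ and $\alpha^2$ are $C^3$ on $[0,1]$, $\dot\beta_0>0$, and $\beta_t,\sigma_t>0$ on $(0,1]$.
- **(A2) Reward.** The map $x\mapsto r(f(\epsilon,t,x))$ is $C^1$ with gradient of norm at most $G$. Also $\mathbb Ew_1^2\le\rho\,(\mathbb Ew_1)^2<\infty$ for all $(t,x)$.
- **(A3) Drift.** $F_t(x):=b_t^\star(x)+x/t$ is $L$-Lipschitz in $x$ for all $t\in(0,1]$.

> **Theorem 3.1 (First-Order Rates).** Assume (A1)–(A3). Run (3) with MFM-G on the grid $t_k=k/K$, $1\le k\le K$, from $\hat X_1\sim p_0$. There are constants $C$ and $K_0$, depending only on $G$, $L$ and the schedule, such that for all $K\ge K_0$ and $N\ge1$,
> $$W_2(\hat p_1,p_{\rm reward})\le C\Big(\frac{\sqrt{\bar d}}K+\frac\rho N\Big),\qquad \mathrm{KL}(\hat p_1\|p_{\rm reward})\le C\Big(\frac{\bar d}{K^2}+\frac{\rho^2}{N^2}\Big).$$

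**Comparison of assumptions.** Smoothness of the schedule is the only added requirement, and regularity of the drift in time is no longer assumed. Conditions 1–2 imply (A2) with $\rho\le M:=e^{\sup r-\inf r}$. Away from $t=0$, (A3) is the spatial part of condition 3. Near $t=0$ it follows from conditions 1–2, by (9) below and the bound
$$0\preceq\nabla_x\mathbb E[Z\mid X_t^\star=x]=\frac{\beta_t}{\alpha_t^2}\mathrm{Cov}(Z\mid X^\star_t=x)\preceq M\frac{\beta_t}{\alpha_t^2}\mathrm{Cov}(I_1\mid I_t=x)=M\,\mathbb E\nabla_xf .$$
Unbounded rewards are also allowed. For example, if $r\circ f$ is $\ell$-Lipschitz in $\epsilon$, Gaussian concentration gives $\rho\le e^{2\ell^2}$.

**Early stopping.** The proof does not use $\alpha_1=0$ or $\beta_1=1$. After rescaling time, it applies to a schedule stopped at $T<1$, with target $p_T^\star$. This covers the linear schedule, for which $\sigma_1=0$.

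### 3.2 Gradient-Free Steering

The bound (1) does not cover MFM-GF, discontinuous rewards or non-smooth flow maps. The next result covers all three. We take $\alpha_t=1-t$ and $\beta_t=t$. The grid $0<t_0<\dots<t_K<1$ is chosen so that $\tau_k=(1-t_k)^2/t_k^2$ is a geometric sequence.

> **Theorem 3.2 (Rates without Regularity).** Let $p_1$ have finite second moment, and let $r$ be measurable with $\sup r-\inf r\le\log M$. Suppose $t_0\le\frac12$ and $\Lambda:=\log(\tau_0/\tau_K)\ge1$. Run (3) with MFM-GF from $\hat X_0\sim p_0$. If $K\ge64\,d\Lambda^2$ and $N\ge\max(M,4)$, then
> $$\mathrm{KL}(p^\star_{t_K}\|\hat p_{t_K})\le C\Big(t_0^2\,\bar d+\frac{d^2\Lambda^3}{K^2}+\frac{M^2}{N^2}\Big),$$
> where $C$ is a universal constant.

The divergence here is in the opposite direction to that of Theorem 3.1. The target is smoothed because $p_{\rm reward}$ may have no density.

The Monte Carlo term depends on neither $d$ nor $\Lambda$. The reason is that the bias of the estimator is a mixture of gradients of the functions $\mathbb P(r(Z)>a\mid X_t^\star=x)$. Along the steered process these functions are martingales in $[0,1]$, so their expected quadratic variation is at most $1/4$.

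### 3.3 Sharpness

> **Theorem 3.3 (Lower Bounds).** There are universal constants $c>0$ and $K_1$ with the following properties.
>
> (i) Let $p_1=\mathcal N(0,I)$, $\beta_t=t$ and $\alpha_t^2=1-t^2$. There is a fixed smooth, compactly supported function of the first coordinate which, used as the reward, satisfies (A1)–(A3) with $G$, $L$, $\rho$ and $\bar d/d$ bounded independently of $d$. For all $d\ge2$, $K\ge K_1$ and $N\ge1$, the sampler of Theorem 3.1 has
> $$W_2(\hat p_1,p_{\rm reward})\ge c\Big(\frac{\sqrt d}K+\frac1N\Big),\qquad\mathrm{KL}(\hat p_1\|p_{\rm reward})\ge c\Big(\frac d{K^2}+\frac1{N^2}\Big).$$
>
> (ii) Let $d=1$, $2\le M\le N$, $p_1=(M\delta_0+\delta_1)/(M+1)$ and $r=(\log M)\mathbf 1_{\{1\}}$. For every fixed final time $t_K\in[\frac12,1)$, the sampler of Theorem 3.2 has
> $$\liminf_{t_0\to0}\ \liminf_{K\to\infty}\ \mathrm{KL}(p^\star_{t_K}\|\hat p_{t_K})\ge c\,M^2/N^2 .$$

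All proofs are in Appendix A.

## 4 Related Work

**Steering with posterior samples.** The samplers studied here are due to Potaptchik et al. (2026). Holderrieth et al. (2026) introduced a closely related method concurrently. Dandapanthula and Boffi (2026) describe its finite-$N$ bias for Gaussian and Gaussian mixture data. Guo et al. (2026) analyse how self-normalisation weakens guidance in a two-mode example, which is the effect behind Theorem 3.3(ii). We know of no earlier improvement of (1).

**Samplers with Monte Carlo drift.** The closest rates concern the Schrödinger–Föllmer sampler, whose base law is Gaussian. For a density ratio that is bounded below and has three Lipschitz derivatives, Wang and Zhang (2026) prove a total variation bound $O(d\log K/K+d/N)$. For MFM steering, Theorem 3.1 and Pinsker's inequality give $O(\sqrt{\bar d}/K+\rho/N)$ with a general base law. The $\rho/N$ bias of self-normalised importance sampling is classical (Agapiou et al., 2017). The fact that Gaussian noise hides a centred drift error is known from stochastic gradient sampling (Das et al., 2023; Paulin and Whalley, 2026). Lemma A.2 is an inequality of that type.

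**Discretisation of diffusion samplers.** Without steering, first-order Wasserstein bounds are known under various regularity assumptions (Beyler and Bach, 2025; Koike, 2026; Stéphanovitch, 2026). We take from this literature the use of the score martingale. In forward KL, Jain and Zhang (2025) obtain $\tilde O(d^2/K^2)$ without smoothness, and Jiao et al. (2025) obtain $\tilde O(d\min(d,L^2)/K^2)$.

Our comparison kernel, a probability flow step followed by noising, is that of Jain and Zhang, and the discretisation term of Theorem 3.2 matches their rate. The new part of that theorem is its Monte Carlo term. Treating the estimator as a generic $L^2$ score error would charge its variance, which is of order $1/N$. The gradual shift used for Theorem 3.1 follows the idea of shifted composition (Altschuler and Chewi, 2024).

## 5 Conclusion

Under Lipschitz assumptions, the worst-case error of gradient-based MFM steering is of order $\sqrt d/K+1/N$, both in $W_2$ and in $\sqrt{\mathrm{KL}}$. For gradient-free steering, the Monte Carlo error is controlled by the range of the reward alone.

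These results assume an exact MFM. The constant in Theorem 3.1 grows exponentially with $L$, and $\rho$ can be large for strong rewards. The lower bounds concern the two steering samplers, not all algorithms with access to an MFM.

## Appendix A: Proofs

For a random vector, $\|\cdot\|$ denotes the $L^2$ norm. We use the Talagrand and log-Sobolev inequalities (Bakry et al., 2014): if $\pi$ is $\lambda$-strongly log-concave, then
$$\frac\lambda2W_2^2(\nu,\pi)\le\mathrm{KL}(\nu\|\pi)\le\frac1{2\lambda}\mathbb E_\nu|\nabla\log(\nu/\pi)|^2.\tag{4}$$

### A.1 Reparametrisation

Let $Y_\tau=Z+W_\tau$ for an independent Brownian motion $W$, and let $q_\tau$ be its law. Define $s_\tau=\nabla\log q_\tau$ and $H_\tau=\nabla s_\tau$. Tweedie's formula gives
$$m_\tau(y):=\mathbb E[Z\mid Y_\tau=y]=y+\tau s_\tau(y),\qquad J_\tau:=\nabla m_\tau=I+\tau H_\tau=\tau^{-1}\mathrm{Cov}(Z\mid Y_\tau=\cdot\,).$$
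When no argument is shown, these functions are evaluated at $Y_\tau$.

We use two standard facts from stochastic localisation (see Benton et al., 2024).

- With $\tau(t)=\alpha_t^2/\beta_t^2$, so that $\dot\tau=-\sigma_t^2/\beta_t^2$, the process $X_t^\star=\beta_tY_{\tau(t)}$ solves (2) for $t>0$.
- As $\tau$ decreases, $m_\tau(Y_\tau)$ and $s_\tau(Y_\tau)$ are martingales with diffusion matrices $J_\tau$ and $H_\tau$.

Write $\tau_k=\tau(t_k)$, $\Delta_k=\tau_k-\tau_{k+1}$, $s_k=s_{\tau_k}$, $\beta_k=\beta_{t_k}$, and so on. In the variable $\hat Y_k=\hat X_k/\beta_k$, the sampler is
$$\hat Y_{k+1}=c_k\hat Y_k+a_k\big[s_k(\hat Y_k)+\beta_ke_k\big]+\sqrt{v_k}\,\zeta_k,\tag{5}$$
where
$$c_k=\frac{\beta_k+h_k\dot\beta_k}{\beta_{k+1}},\qquad a_k=\frac{h_k\sigma_k^2}{\beta_k\beta_{k+1}},\qquad v_k=\frac{h_k\sigma_k^2}{\beta_{k+1}^2}.$$

### A.2 Auxiliary Lemmas

Constants in this subsection are universal.

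**Lemma A.1 (Estimator Moments).** Let $(w_i,g_i)_{i\le N}$ be i.i.d. and square integrable, with $w_i>0$ and $\mu=\mathbb Ew_1$. Put $\mathbb E^\star[\,\cdot\,]=\mathbb E[w_1\,\cdot\,]/\mu$ and
$$\hat g=\frac{\sum_i w_ig_i}{\sum_i w_i},\qquad e=\hat g-\mathbb E^\star g_1,\qquad T=\sum_{i\ge2}w_i,\qquad\phi(a)=N\mu\,\mathbb E\frac1{a+T}.$$

(a) We have $\mathbb E\hat g=\mathbb E^\star[\phi(w_1)g_1]$ and $\mathbb Ee=\mathrm{Cov}^\star(\phi(w_1),g_1)$.

(b) If $|g_i|\le G$ and $\mathbb Ew_1^2\le\rho\mu^2$, then $|e|\le2G$, $|\mathbb Ee|\le4G\rho/N$ and $\mathbb E|e|^2\le16G^2\rho/N$.

(c) If $1\le w_i\le M$ and $N\ge\max(M,4)$, then $|\phi'|\le20/N$ and $\phi\le21$ on $[1,M]$. Moreover $\mathrm{Cov}(\hat g)\preceq\frac{20M}N\mathrm{Cov}^\star(g_1)$.

*Proof.* (a) By symmetry, $\mathbb E\hat g=N\,\mathbb E[w_1g_1/(w_1+T)]$. Taking $g_i=1$ shows that $\mathbb E^\star\phi(w_1)=1$, which gives the covariance formula.

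(b) Let $\bar w=\sum_i w_i/(N\mu)$ and $U=\sum_i w_i(g_i-\mathbb E^\star g_1)/(N\mu)$. Then $e=U+e(1-\bar w)$ and $\mathbb EU=0$. Also $\|U\|\le2G\sqrt{\rho/N}$ and $\|1-\bar w\|\le\sqrt{\rho/N}$. Since $|e|\le 2G$, we get $\|e\|\le4G\sqrt{\rho/N}$. Finally $|\mathbb Ee|\le\|e\|\,\|1-\bar w\|$.

(c) Let $\mathcal B=\{1+T<N\mu/2\}$. We have $\mathbb ET-N\mu/2\ge N\mu/4$ and $\mathrm{Var}\,T\le NM\mu$, so Chebyshev's inequality gives $\mathbb P(\mathcal B)\le16M/(N\mu)$. Since $1+T\ge N$,
$$|\phi'(a)|\le N\mu\,\mathbb E(1+T)^{-2}\le\frac4{N\mu}+\frac{16M}{N^2}\le\frac{20}N .$$
As $\phi$ is decreasing with $\mathbb E^\star\phi(w_1)=1$, we have $\phi(M)\le1$. Hence $\phi\le21$.

Fix a vector $v$ and put $x_i=\langle v,g_i-\mathbb E^\star g_1\rangle$, so that $\mathbb E[w_ix_i]=0$. The event $\{\sum_i w_i\ge N\mu/2\}$ contributes to $\mathbb E\langle v,e\rangle^2$ at most
$$\frac{4\,\mathbb E[w_1^2x_1^2]}{N\mu^2}\le\frac{4M}N\mathbb E^\star x_1^2.$$
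On its complement, which lies in $\mathcal B$, use $\langle v,e\rangle^2\le\sum_i w_ix_i^2/N$. By symmetry and the independence of $\mathcal B$ from $(w_1,x_1)$, this part is at most $\mathbb E[w_1x_1^2]\,\mathbb P(\mathcal B)\le\frac{16M}N\mathbb E^\star x_1^2$. ∎

**Lemma A.2 (Gaussian Smoothing).** Let $U$ be centred with covariance $\Sigma$, and let $\nu$ be the law of $U+\zeta$ for an independent standard Gaussian $\zeta$. Write $\gamma_\theta=\mathcal N(\theta,I)$.

(a) If $|U|\le2$, then $\mathrm{KL}(\nu\|\gamma_\theta)+\mathrm{KL}(\gamma_\theta\|\nu)\lesssim|\theta|^2+\|\Sigma\|_F^2$.

(b) In general, $\mathrm{KL}(\gamma_\theta\|\nu)\lesssim|\theta|^2+\|\Sigma\|_F^2+\mathbb E[|U|^2;|U|>1]$.

*Proof.* (a) The density $\mathcal L(z)=d\nu/d\gamma_0=\mathbb Ee^{\langle U,z\rangle-|U|^2/2}$ is at least $e^{-2}$ by Jensen's inequality. For an independent copy $U'$,
$$\mathbb E_{\gamma_\theta}\mathcal L=\mathbb Ee^{\langle U,\theta\rangle}\ge1,\qquad\mathbb E_{\gamma_\theta}\mathcal L^2=\mathbb Ee^{\langle U+U',\theta\rangle+\langle U,U'\rangle}.$$
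For $|\theta|\le1$ the last exponent is bounded and centred, and $\mathbb E\langle U,U'\rangle^2=\|\Sigma\|_F^2$. Therefore $\mathbb E_{\gamma_\theta}(\mathcal L-1)^2\lesssim|\theta|^2+\|\Sigma\|_F^2$.

Because $\nu$ is centred, for every $\theta$ we have
$$\mathrm{KL}(\nu\|\gamma_\theta)=\tfrac12|\theta|^2+\mathrm{KL}(\nu\|\gamma_0)\le\tfrac12|\theta|^2+\mathbb E_{\gamma_0}(\mathcal L-1)^2.$$
In the other direction, $\mathrm{KL}(\gamma_\theta\|\nu)=\frac12|\theta|^2-\mathbb E_{\gamma_\theta}\log\mathcal L$. If $|\theta|\le1$, use $-\log\mathcal L\le1-\mathcal L+C(\mathcal L-1)^2$. Otherwise use $-\log\mathcal L\le2$.

(b) Let $\mathcal T=\mathbb E[|U|^2;|U|>1]$. If $\mathcal T\ge\frac12$, convexity gives the bound $\frac12\mathbb E|\theta-U|^2\le\frac12(|\theta|^2+3\mathcal T)$.

Otherwise, split $\nu$ according to whether $|U|\le1$, and use convexity. The part $|U|>1$ costs at most $|\theta|^2+\mathcal T$. The event $|U|\le1$ has probability at least $\frac12$. Conditionally on it, $U$ has mean of norm at most $2\mathcal T$ and covariance at most $2\Sigma$. Recentre and apply (a). ∎

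**Lemma A.3 (Probability Flow Step).** Let $0<\tau'<\tau$, and let $\Phi$ be the flow of $dy/du=-\frac12s_u(y)$ from $u=\tau$ to $u=\tau'$. Then $\Phi\#q_\tau=q_{\tau'}$. With $A_u=\operatorname{div}H_u+H_us_u$,
$$\Big\|\Phi(Y_\tau)-Y_\tau-\frac{\tau-\tau'}2s_\tau(Y_\tau)\Big\|^2\le(\tau-\tau')^3\int_{\tau'}^\tau\mathbb E|A_u|^2du,\tag{6}$$
$$\mathbb E|A_u|^2=\mathbb E\operatorname{tr}H_u^3-\frac d{du}\mathbb E\|H_u\|_F^2.\tag{7}$$

*Proof.* Conditioning on $Y_u=y$ reweights $Z$ by a decreasing function of $|Z-y|$. Hence $u|s_u(y)|\le\mathbb E|Z-y|$, and the flow exists globally. It transports $q_u$ because $\partial_uq_u=\frac12\operatorname{div}(q_us_u)$.

Derivatives of $\log q_u$ are polynomials in conditional moments of $W_u$. They therefore have all moments under $q_u$, locally uniformly in $u>0$. This justifies the differentiation and integration by parts below.

The heat equation gives $\partial_us=\frac12\operatorname{div}H+Hs$. For the derivative along the flow, $\mathcal D=\partial_u-\frac12s\cdot\nabla$, it follows that $\mathcal Ds=\frac12A$. Trajectories thus have acceleration $-\frac14A$. Taylor's formula and Cauchy–Schwarz give (6).

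Taking the gradient of $\mathcal Ds=\frac12A$ gives $\mathcal DH=\frac12(\nabla A+H^2)$. Hence
$$\frac d{du}\mathbb E\|H\|_F^2=\mathbb E\langle H,\nabla A\rangle+\mathbb E\operatorname{tr}H^3.$$
Integration by parts against $q_u$ turns the first term into $-\mathbb E|A|^2$. ∎

When $\tau_k':=\tau_{k+1}-v_k>0$, let $\Phi_k$ be this flow from $\tau_k$ to $\tau_k'$. The kernel
$$R_k(y,\cdot)=\mathcal N(\Phi_k(y),v_kI)\tag{8}$$
maps $q_{\tau_k}$ exactly to $q_{\tau_{k+1}}$, and it has the same Gaussian noise as (5).

### A.3 Proof of Theorem 3.1: Wasserstein-2 Bound

Let $h=1/K$ be small. Suppose that, given the past, $e_k$ has mean of norm at most $\omega_1$ and second moment at most $\omega_2$. Set
$$\mathcal E=h\sqrt{\bar d}+\omega_1+\sqrt{h\omega_2}.$$
By Lemma A.1(b) we may take $\omega_1=4G\rho/N$ and $\omega_2=16G^2\rho/N$. Then $\mathcal E\le C(\sqrt{\bar d}/K+\rho/N)$. In the rest of this subsection, constants depend only on $L$ and the schedule.

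**Regularity of the Drift.** By (A1), the functions $\beta_t/t$ and $\varsigma(t):=t\sigma_t^2$ are positive and $C^2$ on $[0,1]$. With $D_t(x)=\mathbb E[Z\mid X_t^\star=x]$,
$$F_t(x)=\Big(\frac1t-\frac{\dot\beta_t}{\beta_t}+\frac{2\dot\alpha_t}{\alpha_t}\Big)x+\frac{\sigma_t^2\beta_t}{\alpha_t^2}D_t(x)=\Big(\frac1t+\frac{\dot\beta_t}{\beta_t}\Big)x+\frac{\sigma_t^2}{\beta_t}s_{\tau(t)}\Big(\frac x{\beta_t}\Big).\tag{9}$$
The coefficients of the first expression are $C^1$ on $[0,\frac34]$, and those of the second are $C^1$ on $[\frac14,1]$. In each expression the second coefficient is positive. So (A3) gives $\|\nabla D_t\|_{\rm op}\lesssim1$ on the first interval and $\|H_{\tau(t)}\|_{\rm op}\lesssim1$ on the second. On the second interval we also have $\mathbb E|s_{\tau(t)}|^2=-\mathbb E\operatorname{tr}H_{\tau(t)}\lesssim d$.

Put $F_t^\star=F_t(X_t^\star)$. Then $\|X_t^\star\|+\|F_t^\star\|\lesssim\sqrt{\bar d}$. Since $D_t(X_t^\star)$ and $s_{\tau(t)}(Y_{\tau(t)})$ are martingales, (9) gives
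$$dF_t^\star=g_t\,dt+\sigma_t\nabla F_t(X_t^\star)\,dB_t,\qquad\|g_t\|\lesssim\sqrt{\bar d}/t,\qquad\|\sigma_t\nabla F_t\|_F^2\lesssim d/t.\tag{10}$$

Next let $I_t^\star=\alpha_t\xi+\beta_tZ$, with $t\le\frac34$. Differentiating the Gaussian likelihood gives
$$(\partial_tD_t)(I_t^\star)=\mathrm{Cov}\Big(Z,\ \frac{\dot\alpha_t}{\alpha_t}|\xi|^2+\frac{\dot\beta_t}{\alpha_t}\langle\xi,Z\rangle\ \Big|\ I_t^\star\Big).$$
The scalar in this covariance has variance $O(\bar d)$, and $\mathrm{Cov}(Z\mid I_t^\star)=(\alpha_t^2/\beta_t)\nabla D_t\preceq(C/t)I$. By Cauchy–Schwarz and $\|\dot I_t^\star\|\lesssim\sqrt{\bar d}$, we get $\|\frac d{dt}F_t(I_t^\star)\|\lesssim\sqrt{\bar d/t}$. With (A3), this yields
$$\|F_t(X_u^\star)-F_u^\star\|\lesssim|t-u|\sqrt{\bar d/\min(t,u)}\qquad(0<t,u\le\tfrac34).\tag{11}$$

**Matching the Clocks.** Near $t=0$, an Euler step misses the exact noise variance by a relative error of order $1/k$. We absorb this error into the comparison times. Let
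$$S(t)=\int_0^tu\,\varsigma(u)\,du,\qquad S_k=h\sum_{j<k}S'(t_j),\qquad E_k=S(t_k)-S_k.$$
Since $S'$ is Lipschitz, $|E_{k+1}-E_k|\lesssim h^2$ and $|E_k|\lesssim ht_k$. For $2\le k\le K$, define $u_k$ by
$$S(u_k)=S_k+\min(2t_k,1)E_k.$$
The right side lies between $S_k$ and $S(t_k)$, and both are of order $t_k^2$. So for small $h$ the times $u_k$ are well defined, with $u_k\asymp t_k$ and $|u_k-t_k|\lesssim h$. We have $u_k=t_k$ whenever $t_k\ge\frac12$.

The increments of $\min(2t_k,1)E_k$ are $O(h^2t_k)$. Using also $t\,dt=dS(t)/\varsigma(t)$, we obtain
$$S(u_{k+1})-S(u_k)=hS'(t_k)(1+O(h)),\qquad\int_{u_k}^{u_{k+1}}t\,dt=ht_k(1+O(h)).\tag{12}$$

**Coupling.** Multiplying by time removes the singular part of the drift:
$$d(tX_t^\star)=tF_t^\star\,dt+t\sigma_t\,dB_t,$$
$$t_k\hat X_{k+1}=t_{k-1}\hat X_k+ht_kF_{t_k}(\hat X_k)+h\varsigma(t_k)e_k+\sqrt{hS'(t_k)}\,\zeta_k.\tag{13}$$
For $k\ge2$, let $\zeta_k$ be $\int_{u_k}^{u_{k+1}}t\sigma_t\,dB_t$ normalised to unit covariance. Take all other randomness of the sampler independent of $X^\star$. Let $\mathcal G_k$ be generated by $(X_t^\star)_{t\le u_k}$ and the sampler up to $\hat X_k$.

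Set $\delta_k=t_{k-1}\hat X_k-u_kX^\star_{u_k}$. By (12), with deterministic $O(\cdot)$ coefficients,
$$\begin{aligned}\delta_{k+1}-\delta_k={}&ht_k\big[F_{t_k}(\hat X_k)-F^\star_{u_k}\big]+O(h^2)F^\star_{u_k}-\int_{u_k}^{u_{k+1}}t\,(F_t^\star-F^\star_{u_k})\,dt\\&+h\varsigma(t_k)e_k+O(h^{3/2})\zeta_k.\end{aligned}$$
Since $t_k\le2t_{k-1}$, we have $t_k\|\hat X_k-X^\star_{u_k}\|\lesssim\|\delta_k\|+h\sqrt{\bar d}$. By (A3) and (11), the first two terms have norm $\lesssim h\|\delta_k\|+h^2\sqrt{\bar d}$. Both are $\mathcal G_k$-measurable. By (10), the integral has second moment $\lesssim h^3\bar d$, and its conditional mean given $\mathcal G_k$ has norm $\lesssim h^2\sqrt{\bar d}$.

**Completing the Bound.** The conditional mean of $\delta_{k+1}-\delta_k$ therefore has norm $\lesssim h(\|\delta_k\|+\mathcal E)$. The centred remainder has second moment $\lesssim h^3\bar d+h^2\omega_2\lesssim h\mathcal E^2$. By orthogonality,
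$$\|\delta_{k+1}\|^2\le(1+Ch)\|\delta_k\|^2+Ch\mathcal E^2.$$
Equation (13) at $k=1$ gives $\|\delta_2\|\lesssim\mathcal E$. Grönwall's lemma then gives $\|\delta_k\|\lesssim\mathcal E$ for all $k$. Coupling through $I^\star$ shows that $W_2(p^\star_{u_k},p^\star_{t_k})\lesssim h\sqrt{\bar d}$. Thus
$$t_k\,W_2(\hat p_{t_k},p^\star_{t_k})\lesssim\mathcal E\qquad(1\le k\le K),\tag{14}$$
where the case $k=1$ holds because $t_1=h$. Taking $k=K$ proves the Wasserstein bound. ∎

### A.4 Proof of Theorem 3.1: KL Divergence Bound

Keep the coupling above, and let constants also depend on $G$. For $k\ge k_0:=\lceil K/2\rceil$, the coefficients of (5) satisfy
$$\Delta_k\asymp h,\qquad c_k=1+O(h^2),\qquad a_k=\Delta_k+O(h^2),\qquad v_k=\Delta_k+O(h^2).$$
Moreover $s_\tau$ is $C$-Lipschitz for $\tau\in[\tau_K,\tau_{k_0}]$.

**Shifted Process.** Define
$$\tilde Y_k=\hat Y_k+\frac{K-k}{K-k_0}\big(Y_{\tau_{k_0}}-\hat Y_{k_0}\big).$$
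This process starts from the exact law $q_{\tau_{k_0}}$ and ends at $\hat Y_K$. The bound on $\delta_k$ gives $\|\tilde Y_k-Y_{\tau_k}\|\lesssim\mathcal E$. Put $\bar e_k=\beta_k(e_k-\mathbb E[e_k\mid\mathcal G_k])$. Then (5) becomes
$$\tilde Y_{k+1}=\tilde Y_k+\Delta_ks_k(\tilde Y_k)+hP_k+a_k\bar e_k+\sqrt{v_k}\,\zeta_k.\tag{15}$$
The term $P_k$ collects the shift, the bias and the $O(h^2)$ coefficient errors. It is $\mathcal G_k$-measurable, and $\|P_k\|\lesssim\mathcal E$.

Let $R_k$ be any kernels that map $q_{\tau_k}$ to $q_{\tau_{k+1}}$. The chain rule, data processing and convexity give
$$\mathrm{KL}(\hat p_1\|p_{\rm reward})\le\sum_{k=k_0}^{K-1}\mathcal K_k,\qquad\mathcal K_k:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde Y_{k+1}\mid\mathcal G_k)\,\big\|\,R_k(\tilde Y_k,\cdot)\big).$$

**Interior Steps ($\tau_k'>\tau_K$).** Use the kernel (8). The map
$$\Psi_k(y)=y+\Delta_ks_k(y)-\Phi_k(y)$$
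is $O(h)$-Lipschitz, because $\Phi_k$ is the flow of a Lipschitz field over a time $O(h)$. This lets us move the local error from $\tilde Y_k$ to the exact process. Since $\frac12(\tau_k-\tau_k')=\Delta_k+O(h^2)$, (6) gives
$$\|\Psi_k(\tilde Y_k)\|^2\lesssim h^2\mathcal E^2+\|\Psi_k(Y_{\tau_k})\|^2\lesssim h^2\mathcal E^2+h^3\int_{\tau_k'}^{\tau_k}\mathbb E|A_\tau|^2d\tau.$$

Given $\mathcal G_k$, the vector $U=a_k\bar e_k/\sqrt{v_k}$ is centred. For small $h$ it satisfies $|U|\le2$, and its covariance has Frobenius norm $\lesssim h\omega_2$. Apply Lemma A.2(a) with $\theta=-(\Psi_k(\tilde Y_k)+hP_k)/\sqrt{v_k}$. This gives
$$\mathcal K_k\lesssim h\mathcal E^2+h^2\int_{\tau_k'}^{\tau_k}\mathbb E|A_\tau|^2d\tau+h^2\omega_2^2.$$
The intervals $[\tau_k',\tau_k]$ have bounded overlap. Since $\|H_\tau\|_{\rm op}\lesssim1$, integrating (7) gives $\int_{\tau_K}^{\tau_{k_0}}\mathbb E|A_\tau|^2d\tau\lesssim d$. So the interior steps contribute $\lesssim\mathcal E^2+h\omega_2^2$ in total.

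**Final Steps ($\tau_k'\le\tau_K$).** There are $O(1)$ such steps. Let $R_k(y,\cdot)$ be the law of $Y_{\tau_{k+1}}$ given $Y_{\tau_k}=y$. Its density is proportional to $q_{\tau_{k+1}}(z)e^{-|z-y|^2/(2\Delta_k)}$. For small $h$ it is $(2\Delta_k)^{-1}$-strongly log-concave.

By convexity we may condition also on $\bar e_k$, which makes $\tilde Y_{k+1}$ Gaussian. Then (4) and (15) give
$$\mathcal K_k\le\Delta_k\Big\|\sqrt{v_k}\Big(\frac1{\Delta_k}-\frac1{v_k}\Big)\zeta_k+\frac{hP_k+a_k\bar e_k}{\Delta_k}+s_k(\tilde Y_k)-s_{k+1}(\tilde Y_{k+1})\Big\|^2.$$
The score martingale satisfies $\|s_k(Y_{\tau_k})-s_{k+1}(Y_{\tau_{k+1}})\|^2\lesssim hd$. This includes the endpoint $\tau=0$, because $s_\tau(Y_\tau)=\mathbb E[\nabla\log p_{\rm reward}(Z)\mid Y_\tau]$ converges in $L^2$. Replacing $Y$ by $\tilde Y$ costs $O(\mathcal E)$ in norm. Hence
$$\mathcal K_k\lesssim h(hd+\mathcal E^2+\omega_2)\lesssim\mathcal E^2.$$

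**Completing the Bound.** Summing over $k$,
$$\mathrm{KL}(\hat p_1\|p_{\rm reward})\lesssim\mathcal E^2+h\omega_2^2\lesssim\frac{\bar d}{K^2}+\frac{\rho^2}{N^2}.\qquad∎$$

### A.5 Proof of Theorem 3.2

All constants here are universal. Add a constant to $r$ so that $1\le e^r\le M$. Write $\tau_{k+1}=(1-\kappa)^2\tau_k$. Then $\kappa\le\Lambda/(2K)$ and $\kappa d\Lambda\le1/128$.

Since $\sigma_k^2=2\sqrt{\tau_k}$ and $1/t_k=1+\sqrt{\tau_k}$, the coefficients of (5) are
$$c_k=1,\qquad a_k=2\kappa\tau_k,\qquad(1-\kappa)a_k\le v_k\le a_k,\qquad\Delta_k=(2\kappa-\kappa^2)\tau_k.$$
For MFM-GF the recursion is therefore
$$\hat Y_{k+1}=(1-2\kappa)\hat Y_k+2\kappa\hat m+\sqrt{v_k}\,\zeta_k.\tag{16}$$

We use the chain rule with the kernels (8), now with the exact chain in the first argument. The state at step $k$ is then $Y_{\tau_k}$. Let $\hat m_k$ be the estimator at this state, let $\bar m_k=\mathbb E[\hat m_k\mid Y_{\tau_k}]$, and put $U_k=2\kappa(\hat m_k-\bar m_k)/\sqrt{v_k}$. Lemma A.2(b) gives
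$$\begin{aligned}\mathrm{KL}(p^\star_{t_K}\|\hat p_{t_K})\lesssim\mathrm{KL}(p^\star_{t_0}\|p_0)+\sum_k\Big(&\frac{\|\Phi_k(Y_{\tau_k})-Y_{\tau_k}-a_ks_k\|^2}{\kappa\tau_k}+\frac\kappa{\tau_k}\|\bar m_k-m_k\|^2\\&+\mathbb E\|\mathrm{Cov}(U_k\mid Y_{\tau_k})\|_F^2+\mathbb E[|U_k|^2;|U_k|>1]\Big).\end{aligned}\tag{17}$$
By convexity, the first term is at most
$$\mathbb E\,\mathrm{KL}\big(\mathcal N(t_0Z,(1-t_0)^2I)\,\|\,p_0\big)\lesssim t_0^2\,\bar d.$$
When we apply Lemma A.1 below, $\mathbb E^\star$ is the expectation over $Z$ given $Y_{\tau_k}$.

**Posterior Covariance.** The function $\tau\mapsto\mathbb E|Z-m_\tau|^2$ is at most $d\tau$ and has derivative $\mathbb E\|J_\tau\|_F^2$. Integration by parts gives
$$\int_{\tau_K/2}^{\tau_0}\mathbb E\|J_\tau\|_F^2\,\frac{d\tau}\tau\lesssim d\Lambda.\tag{18}$$
Also $\operatorname{tr}J_\tau\le\mathbb E[|W_\tau|^2/\tau\mid Y_\tau]$. Jensen's inequality therefore gives
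$$\mathbb E(\operatorname{tr}J_\tau)^2\le3d^2,\qquad\mathbb Ee^{\operatorname{tr}J_\tau/4}\le2^{d/2}.\tag{19}$$

For a square-integrable scalar $g(Z)$, put $g_k=\mathbb E[g(Z)\mid Y_{\tau_k}]$. We claim that
$$\frac\kappa{\tau_k}\big|\mathrm{Cov}(g(Z),Z\mid Y_{\tau_k})\big|^2\le(1+2\kappa\operatorname{tr}J_k)\,\mathrm{Var}(g_{k+1}\mid Y_{\tau_k}).\tag{20}$$
Indeed, the Brownian bridge formula reads
$$Y_{\tau_{k+1}}=Y_{\tau_k}+\frac{\Delta_k}{\tau_k}(Z-Y_{\tau_k})+\sqrt{\Delta_k\tau_{k+1}/\tau_k}\;\zeta,$$
with $\zeta$ standard Gaussian and independent of $(Z,Y_{\tau_k})$. Conditionally on $Y_{\tau_k}$, it follows that
$$\mathrm{Cov}(g_{k+1},Y_{\tau_{k+1}})=\frac{\Delta_k}{\tau_k}\mathrm{Cov}(g(Z),Z),\qquad\mathrm{Cov}(Y_{\tau_{k+1}})\preceq\Delta_k(I+2\kappa J_k).$$
Cauchy–Schwarz and $\Delta_k\ge\kappa\tau_k$ give (20).

**Tail Term.** Suppose $X\ge0$ and $\mathbb Ee^{X/(64\kappa)}\le21\cdot2^{d/2}$. Since $\kappa d\le1/128$,
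$$\mathbb E[X^2;X>1]\lesssim2^{d/2}e^{-1/(128\kappa)}\le e^{-1/(256\kappa)}\lesssim\kappa^3.\tag{21}$$
By (19), this applies to $X=\kappa\operatorname{tr}J_k$.

It also applies to $X=|U_k|^2$. Jensen's inequality and Lemma A.1(a),(c) give
$$\mathbb Ee^{|\hat m_k-Y_{\tau_k}|^2/(4\tau_k)}\le21\,\mathbb Ee^{|Z-Y_{\tau_k}|^2/(4\tau_k)}=21\cdot2^{d/2},$$
and the same bound holds with $\bar m_k$ in place of $\hat m_k$. Since $|U_k|^2\le4\kappa|\hat m_k-\bar m_k|^2/\tau_k$, the quantity $|U_k|^2/(64\kappa)$ is at most the average of these two exponents. So the tail terms in (17) sum to $O(K\kappa^3)$. Note that $K\kappa^3\le\Lambda^3/K^2\le1$.

**Bias Term.** By Lemma A.1(a),
$$\bar m_k-m_k=\int_1^M\phi'(a)\,\mathrm{Cov}\big(\mathbf 1\{e^{r(Z)}>a\},Z\mid Y_{\tau_k}\big)\,da.$$
The function $\phi$ depends on the state, but $|\phi'|\le20/N$ uniformly.

Fix $a$ and apply (20) to the indicator. The martingale $g_k$ lies in $[0,1]$, so $\sum_k\mathbb E\,\mathrm{Var}(g_{k+1}\mid Y_{\tau_k})\le\frac14$. Split according to whether $\kappa\operatorname{tr}J_k\le1$, and use (21) on the complement. This gives
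$$\sum_k\frac\kappa{\tau_k}\mathbb E\big|\mathrm{Cov}(\mathbf 1\{e^{r(Z)}>a\},Z\mid Y_{\tau_k})\big|^2\le\frac34+CK\kappa^3\lesssim1.$$
By Cauchy–Schwarz in $a$, the bias terms sum to $O(M^2/N^2)$.

**Variance Term.** Lemma A.1(c) gives $\mathrm{Cov}(U_k\mid Y_{\tau_k})\preceq80\kappa(M/N)J_k$. Apply (20) to each coordinate of $Z$ and split as before. By (18) and (21),
$$\sum_k\kappa^2\,\mathbb E\|J_k\|_F^2\le3\kappa\sum_k\frac{\|m_{k+1}-m_k\|^2}{\tau_k}+CK\kappa^3\lesssim\kappa d\Lambda+K\kappa^3\lesssim1.$$
So the variance terms also sum to $O(M^2/N^2)$.

**Discretisation Term.** We have $|a_k-\frac12(\tau_k-\tau_k')|\lesssim\kappa^2\tau_k$ and $\mathbb E|s_k|^2\le d/\tau_k$. The intervals $[\tau_k',\tau_k]\subset[(1-4\kappa)\tau_k,\tau_k]$ have bounded overlap. By (6), the discretisation terms sum to at most a constant times
$$K\kappa^3d+\kappa^2\int_{\tau_K/2}^{\tau_0}\tau^2\,\mathbb E|A_\tau|^2d\tau.$$
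Multiply (7) by $\tau^2$, integrate by parts, and use $\tau H_\tau=J_\tau-I$ with $J_\tau\succeq0$. The integral is then at most
$$\mathbb E\|J_{\tau_K/2}\|_F^2+d+\int_{\tau_K/2}^{\tau_0}\mathbb E\big[2\|J_\tau\|_F^2+2d+\operatorname{tr}J_\tau^3\big]\frac{d\tau}\tau.$$
By (19),
$$\mathbb E\operatorname{tr}J_\tau^3\le8d\,\mathbb E\|J_\tau\|_F^2+\mathbb E[(\operatorname{tr}J_\tau)^3;\operatorname{tr}J_\tau>8d]\le8d\,\mathbb E\|J_\tau\|_F^2+C.$$
With (18) and (19), the integral is $O(d^2\Lambda)$. So the discretisation terms sum to $O(d^2\Lambda^3/K^2)$. Inserting all these bounds into (17) proves the theorem. ∎

### A.6 Proof of Theorem 3.3

**Part (i).** Here $\sigma_t^2=2/t$ and $f(\epsilon,t,x)=tx+\alpha_t\epsilon$. For $\psi:\mathbb R\to\mathbb R$ and scalar standard Gaussians $\epsilon,\xi$, define
$$\Gamma_t(x)=\mathrm{Cov}\big(\psi(tx+\alpha_t\epsilon),\psi'(tx+\alpha_t\epsilon)\big),\qquad\mathcal J(\psi)=\int_0^1t\,\mathbb E\Gamma_t(\xi)\,dt.$$
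The functional $\mathcal J$ is continuous on the Gaussian Sobolev space $H^1$. At $\psi(z)=z+z^2$ it equals $\int_0^12t(1-t^2)\,dt=\frac12$. By density, we may fix $\psi\in C_c^\infty(\mathbb R)$ with $\mathcal J(\psi)>0$.

Let $r(z)=\eta\psi(z_1)$ for small $\eta>0$. Then $F_t(x)=2\,\mathbb E[\nabla r(Z)\mid X_t^\star=x]$ is $O(\eta)$-Lipschitz. So (A1)–(A3) hold uniformly in $d$, with $G=O(\eta)$ and $\rho=O(1)$. The coordinates evolve independently.

*Unsteered coordinates.* For coordinates $2,\dots,d$, summing (13) gives
$$(1-h)\hat X_K=\sum_{k=1}^{K-1}\sqrt{2ht_k}\,\zeta_k.$$
Each has law $\mathcal N(0,(1-h)^{-1})$, while its target is $\mathcal N(0,1)$. Hence
$$W_2(\hat p_1,p_{\rm reward})\ge\frac{\sqrt{d-1}}{2K}.\tag{22}$$

*Steered coordinate.* We now work in dimension one, with constants independent of $\eta$, $K$ and $N$. All weights are $1+O(\eta)$, so $\phi'=-(1+O(\eta))/N$ on their range. Lemma A.1(a), with $g_i=\eta t_k\psi'(z_i)$, gives
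$$\mathbb E[e_k\mid\hat X_k]=-\frac{\eta^2t_k}N\Gamma_{t_k}(\hat X_k)+O(\eta^3/N).$$
Together with Lemma A.1(b), this lets us take $\omega_1,\omega_2\lesssim\eta^2/N$. Then (14) gives
$$t_kW_2(\hat p_{t_k},p^\star_{t_k})\lesssim h+\eta^2/N.\tag{23}$$

Integration by parts gives $\mathbb EF_t^\star=2\,\mathbb Er'(Z)=2\,\mathbb EZ$. Also $\sum_{k<K}ht_k=(1-h)/2$. Summing expectations in (13) therefore yields
$$(1-h)(\mathbb E\hat X_K-\mathbb EZ)=\sum_{k=1}^{K-1}ht_k\big(\mathbb EF_{t_k}(\hat X_k)-\mathbb EF^\star_{t_k}\big)+2h\sum_{k=1}^{K-1}\mathbb Ee_k.$$
The first sum is $O(h+\eta^3/N)$ by (23).

For the second sum, note that $\Gamma_t$ is uniformly bounded and Lipschitz in $x$, and that $p_t^\star$ is within $O(\eta)$ of $\mathcal N(0,1)$ in total variation. With (23), we may replace $\hat X_k$ by $\xi$ at total cost $O(h+\eta^3/N)$. Moreover,
$$\mathbb E\Gamma_t(\xi)=\mathbb E[\psi(\xi)\psi'(\xi)]-\mathbb E[\psi(\xi)\psi'(\xi')],$$
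where $\xi,\xi'$ are jointly standard Gaussian with correlation $t^2$. This is Lipschitz in $t$, so the Riemann sum has error $O(h)$. We conclude that
$$(1-h)(\mathbb E\hat X_K-\mathbb EZ)=-\frac{2\eta^2}N\mathcal J(\psi)+O(h+\eta^3/N).$$

Fixing $\eta$ small enough gives $W_2(\hat p_1,p_{\rm reward})\ge c/N-C/K$. A convex combination of this bound and (22) proves the Wasserstein claim. For small $\eta$ the target is $\frac12$-strongly log-concave, so (4) gives the KL claim.

**Part (ii).** Now $Z$ is uniform on $\{0,1\}$. Hence
$$m_\tau(y)=\big(1+e^{-(y-1/2)/\tau}\big)^{-1},\qquad m_\tau'=m_\tau(1-m_\tau)/\tau.$$
In Lemma A.1 we have $1/\mu=\mathbb E^\star[1/w_1]\ge1-m_\tau(y)$. For $a\le M\le N$, Jensen's inequality gives
$$-\phi'(a)\ge\frac{N\mu}{(M+(N-1)\mu)^2}\ge\frac1{4N\mu}.$$
Writing $m=m_\tau(y)$, Lemma A.1(a) shows that the bias at state $y$ satisfies
$$\mathbb E\hat m-m=m(1-m)\big(\phi(M)-\phi(1)\big)\le-\frac{M-1}{4N}\,m(1-m)^2.$$

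By (16), $\hat Y_k$ is the sum of a variable in $[0,1]$ and a centred Gaussian. The Gaussian has variance at most $4\tau_k$. This holds at $k=0$ because $t_0\le\frac12$. It propagates because $4(1-2\kappa)^2+2\kappa\le4(1-\kappa)^2$ for $\kappa\le\frac12$. In particular, $\mathbb P(|\hat Y_k|\le5)\ge\frac12$ whenever $\tau_k\le2$.

Fix the endpoints of the grid, with $\tau_0\ge2$. The martingale property of $m_\tau$ reads $-\partial_\tau m+s\,m'+\frac12m''=0$. A Taylor expansion of one step of (16) therefore gives
$$\mathbb Em_{k+1}(\hat Y_{k+1})-\mathbb Em_k(\hat Y_k)\le-\frac{\kappa(M-1)}{2N\tau_k}\,\mathbb E\big[m_k(\hat Y_k)^2(1-m_k(\hat Y_k))^3\big]+O(K^{-3/2}).$$
The constant in the remainder depends only on the endpoints.

Of order $1/\kappa$ steps have $\tau_k\in[1,2]$, and on these steps the last expectation exceeds a universal positive constant. On the other steps the main term is non-positive. Summing gives
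$$\limsup_{K\to\infty}\mathbb Em_{\tau_K}(\hat Y_K)\le\mathbb Em_{\tau_0}(\hat Y_0)-cM/N.$$
As $t_0\to0$, the first term on the right tends to $\frac12$, which is the mean of $m_{\tau_K}$ under $q_{\tau_K}$. Since $0\le m_{\tau_K}\le1$, the total variation distance is at least $cM/N$ in the limit. Pinsker's inequality completes the proof. ∎
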